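# When the product of marginals beats the GLR test: ROC dominance and the false-alarm crossover in random sensor networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The L-MP detector of Maya and Rey Vega adds up local generalized log-likelihood ratios and disregards the dependence between sensors. Its deflection coefficient can nevertheless exceed that of the centralized generalized likelihood ratio (GLR) test. We ask for which false-alarm probabilities this advantage is real. For regular parametric models with disjoint local parameters, in the weak-signal limit, we prove that the L-MP is at least as powerful as the GLR test at every false-alarm probability if and only if the score of the signal is a leading eigenfunction of the sum of the projections onto the local score spaces. We then consider Gaussian spectrum sensing with known covariance, a smooth mean profile, and $N\to\infty$ nodes placed independently and uniformly at a fixed density. For exponential correlation, and a larger class of correlation models, the L-MP needs fewer samples than the GLR test at every density and every fixed operating point, with probability tending to one. We determine the gain within a factor $3/2$. We also find the exact rate at which the gain decays as the false-alarm probability $\alpha$ vanishes. The ranking reverses when $\log(1/\alpha)$ is of order $N(\log\log N/\log N)^2$.

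## I. Introduction

In a sensor network without a fusion center, a sum of local statistics is cheap to compute, since one run of a consensus algorithm delivers it to every node. A statistic that accounts for spatial dependence usually costs much more. For this reason Maya and Rey Vega [1] studied the L-MP test, in which the joint density of the measurements is replaced by the product of its marginals and each node estimates its own parameters.

They found that the cheaper test often has a larger deflection coefficient than the GLR test. This happens even when the covariance is known and both tests estimate the same parameters. In their simulations of urban spectrum sensing it happened for almost every random placement of the nodes.

The deflection coefficient does not depend on the false-alarm probability, whereas a detector has to operate at a prescribed one. This suggests the question studied here: *on which part of the receiver operating characteristic (ROC) is it better to ignore the dependence?*

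### A. Previous results in the literature

The comparisons proved in [1] concern deflection coefficients. They give criteria for tests against independence and for a shift in mean with two nodes. The observation about random networks is numerical, and is explained there by analogy with the two-node case. For a Gaussian shift in mean both tests have convex acceptance regions and are admissible [2], so any ranking must depend on the signal.

Tests that ignore correlation have a long history in multivariate analysis. Bai and Saranadasa [3] showed that they can beat Hotelling's test when the covariance must be estimated in high dimension. Wang [4] gives recent maximin results on the cost of that estimation. This mechanism is absent when the covariance is known.

The idea that a signal along the first principal axis favors the unwhitened sum of squares appears in the work of Liu and Lin [5]. Among quadratic tests with a *common spectrum*, it is known that aligning the leading eigenspace with the signal maximizes the power; see [6, Prop. A.5] and the references there. Those tests share one null distribution and one threshold. The L-MP and GLR tests do not, and we know of no earlier criterion for ordering their entire ROCs.

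Our criterion rests on a dispersive ordering of Gaussian quadratic forms. Orderings of this kind are classical for log-concave summands [7], including gamma variables of shape at least one [8], but a squared Gaussian has shape $1/2$. For arbitrary shapes, Yu [9, Th. 4] determined when a weighted gamma sum is *more* dispersed than a gamma variable. We need the opposite comparison.

Finally, for a constant mean, the GLR noncentrality is proportional to $\mathbf 1^TC^{-1}\mathbf 1$, where $C$ is the correlation matrix. This quantity is called the effective sample size in spatial statistics [10]. For exponential correlation it is the magnitude of the set of node positions [11].

### B. Contributions and results

1. For regular models with disjoint local parameters, Theorem 1 gives a necessary and sufficient condition for the weak-signal ROC of the L-MP to lie on or above that of the GLR test. When the condition fails, the GLR test wins at all small enough false-alarm probabilities, whatever the deflection coefficients are.
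2. For large uniform random networks with known exponential correlation and a smooth mean, Theorem 2 proves the observation of [1] at every node density and bounds the gain on both sides. It also covers other mixtures of disc-overlap correlations.
3. For the same networks, Theorem 3 converts the deflection ratio into the ratio of the sample sizes that the tests need. The conversion factor is explicit, and it shows where on the ROC the advantage ends.

Sections II and III describe the model and the statistics. Section IV treats general densities, Section V treats spectrum sensing, and Section VI concludes. The longer proofs are in the appendices.

*Notation.* The false-alarm and detection probabilities are $\alpha$ and $\beta$. The variables $\xi_1,\xi_2,\dots$ are independent standard Gaussians with distribution function $\Phi$. The Frobenius norm is $\|\cdot\|_F$, and $|U|$ is the area of a planar set $U$. The disc of radius $r$ about the origin is $B_r$, and $v_r=\pi r^2$. The Fourier transform is $\hat g(\omega)=\int g(x)e^{-i\omega\cdot x}dx$.

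## II. Model

A network of $N$ nodes observes $L$ independent copies $z(1),\dots,z(L)$ of a vector $z=(z_1,\dots,z_N)$ with density $p(z;\theta)$. As in [1, Sec. IV], the parameter is
$$\theta=(\theta_1,\dots,\theta_N,\theta^{\rm ext})\in\mathbb R^M,$$
and the marginal density $p_k(z_k;\theta_k)$ depends only on the block $\theta_k$. Thus the local parameters are disjoint, and their total dimension is at most $M$. We test $\mathcal H_0:\theta=\theta^0$ against $\mathcal H_1:\theta\ne\theta^0$. Power is evaluated at the weak signal $\theta^0+\delta/\sqrt L$, with $\delta\neq0$.

Let $s(z)$ and $s_k(z_k)$ be the joint and marginal score vectors at $\theta^0$. We represent the signal by its score
$$h=\delta^Ts,$$
an element of the space $L^2(\mathbb P_0)$ of the null distribution.

An important special case is the *shift-in-mean model*, in which $z\sim\mathcal N(\mu,C)$, the matrix $C$ is known and positive definite, and $\mathcal H_0$ is $\mu=0$. Both tests are invariant under rescaling of each sensor, so we take $C$ to have unit diagonal.

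## III. Statistics under study

### A. The GLR and L-MP statistics

The statistics are
$$T_{\rm G}=\sup_\theta\prod_{l=1}^L\frac{p(z(l);\theta)}{p(z(l);\theta^0)},\qquad T_{\rm MP}=\prod_{k=1}^NT_k,\qquad T_k=\sup_{\theta_k}\prod_{l=1}^L\frac{p_k(z_k(l);\theta_k)}{p_k(z_k(l);\theta_k^0)}.$$
We assume that consensus is exact and that each threshold is set from the null distribution of its own statistic.

We use the usual regularity assumption behind Wilks' theorem; see [12, Ch. 16] for sufficient conditions.

**(R)** The joint and marginal families are differentiable in quadratic mean at the null, with nonsingular Fisher matrices $\mathbf i$ and $\mathbf i_k$. Under $\mathcal H_0$,
$$2\log T_{\rm G}=\Big\|(L\mathbf i)^{-1/2}\sum_ls(z(l))\Big\|^2+o_P(1),$$
and the same expansion holds for each $T_k$ with $\mathbf i_k$ and $s_k$.

### B. A common representation

Let $\Pi_k$ be the orthogonal projection of $L^2(\mathbb P_0)$ onto the span of the components of $s_k$, and put
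$$A=\Pi_1+\dots+\Pi_N.$$
A marginal score is the conditional expectation of the joint score. Hence $\mathbb E_0[h\mid z_k]=\delta_k^Ts_k=\Pi_kh$.

The operator $A$ is positive semidefinite and has rank at most $M$. Let $\lambda_1\ge\dots\ge\lambda_M$ be its positive eigenvalues, padded with zeros. For $\lambda_i>0$, choose orthonormal eigenfunctions $e_i$ and set $h_i=\langle h,e_i\rangle$. Set $h_i=0$ otherwise.

Expanding an orthonormal basis of the range of each $\Pi_k$ in the $e_i$, we obtain from (R)
$$2\log T_{\rm MP}=\sum_{i:\lambda_i>0}\lambda_i\Big(L^{-1/2}\sum_le_i(z(l))\Big)^2+o_P(1).$$
By contiguity and Le Cam's third lemma [12, Chs. 6–7], the limits in distribution under the weak signal are
$$2\log T_{\rm MP}\Rightarrow\sum_{i=1}^M\lambda_i(\xi_i+h_i)^2,\qquad 2\log T_{\rm G}\Rightarrow(\xi_1+\|h\|)^2+\sum_{i=2}^M\xi_i^2.\tag{1}$$
The null limits correspond to $h=0$. The first limit is a coordinate-free form of [1, Lemma 1]. We write $\beta_{\rm MP}(\alpha)$ and $\beta_{\rm G}(\alpha)$ for the ROCs defined by (1).

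In the shift-in-mean model, with sample mean $\hat\mu$,
$$2\log T_{\rm MP}=L\|\hat\mu\|^2,\qquad 2\log T_{\rm G}=L\hat\mu^TC^{-1}\hat\mu.$$
The $\lambda_i$ are then the eigenvalues of $C$, and (1) is exact for every $L$ with $\delta=\sqrt L\mu$.

## IV. Asymptotic performance analysis

### A. Theoretical results for general PDFs

The main tool is the following lemma, proved in Appendix A.

**Lemma 1.** *Let $0\le a_1,\dots,a_n\le1$ and $Y\sim\chi^2_n$. Then $\sum_ia_i\xi_i^2$ has the distribution of $\phi(Y)$, where both $\phi(y)$ and $y-\phi(y)$ are nondecreasing on $(0,\infty)$.*

In other words, the weighted sum is smaller than $\chi_n^2$ in the dispersive order.

**Theorem 1.** *Consider the model of Section II under (R).*

*(a) If*
$$\sum_{k=1}^N\mathbb E_0[h\mid z_k]=\lambda_1h,\tag{2}$$
*then $\beta_{\rm MP}(\alpha)\ge\beta_{\rm G}(\alpha)$ for all $\alpha\in(0,1)$. The inequality is strict for every $\alpha$ unless $\lambda_1=\dots=\lambda_M$, in which case the ROCs coincide.*

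*(b) If (2) fails, then $\beta_{\rm MP}(\alpha)/\beta_{\rm G}(\alpha)\to0$ as $\alpha\to0$.*

*Proof.* Put $a_i=\lambda_i/\lambda_1$ and divide the L-MP statistic by $\lambda_1$.

(a) Condition (2) says that $Ah=\lambda_1h$, so we may take $e_1=h/\|h\|$. If all $a_i$ equal one, the laws in (1) coincide. Assume otherwise, so that $M\geq2$.

Let $X\sim\mathcal N(\|h\|,1)$ and $Y\sim\chi^2_{M-1}$ be independent; under the null, $X$ is centered. By Lemma 1, the two ROCs are those of the tests
$$X^2+\phi(Y)>t\qquad\text{and}\qquad X^2+Y>t_{\rm G}.$$
Choose both thresholds for level $\alpha$. Let $S_+$ be the set of $(x,y)$ where only the first test rejects, and $S_-$ the set where only the second rejects.

These sets have equal null probability. That probability is positive. Indeed, some $a_i<1$ implies $t<t_{\rm G}$, and then $S_+$ contains $\{t<x^2\le t_{\rm G}-y\}$.

Take $(x,y)\in S_+$ and $(x',y')\in S_-$. Then
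$$x^2+\phi(y)>x'^2+\phi(y'),\qquad x^2+y<x'^2+y'.$$
Subtracting gives $y'-\phi(y')>y-\phi(y)$. Hence $y'>y$, so $\phi(y')\ge\phi(y)$, and the first inequality yields $|x|>|x'|$.

The likelihood ratio $e^{-\|h\|^2/2}\cosh(\|h\|x)$ is therefore strictly larger at every point of $S_+$ than at any point of $S_-$. Under the alternative, $S_+$ is thus strictly more probable than $S_-$.

(b) Since (2) fails, we can choose $c>0$ with
$$\sum_{i:a_i=1}h_i^2<c^2<\|h\|^2.$$
For $2\vartheta a<1$,
$$\mathbb Ee^{\vartheta a(\xi_1+b)^2}=(1-2\vartheta a)^{-1/2}\exp\frac{\vartheta ab^2}{1-2\vartheta a}.$$
Take $\vartheta=(1-\varepsilon)/2$ with $0<\varepsilon<1$. The moment generating function of $\sum_ia_i(\xi_i+h_i)^2$ at $\vartheta$ is then at most a constant times $\varepsilon^{-M/2}e^{c^2/(2\varepsilon)}$.

Let $q=\Phi^{-1}(1-\alpha)\to\infty$. The L-MP threshold is at least $q^2$, so Chernoff's bound with $\varepsilon=c/q$ gives
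$$\beta_{\rm MP}(\alpha)\le\exp\{-q^2/2+cq+O(\log q)\}.$$
The chi-square threshold satisfies $t_{\rm G}=q^2+O(\log q)$. Therefore
$$\beta_{\rm G}(\alpha)\ge1-\Phi(\sqrt{t_{\rm G}}-\|h\|)=\exp\{-q^2/2+\|h\|q+O(\log q)\}.$$
As $c<\|h\|$, the ratio tends to zero. ∎

Condition (2) involves the direction of the signal but not its amplitude.

**Corollary 1 (Test against independence).** *Assume (R), and let the sensors be independent under $\mathcal H_0$. Then $\beta_{\rm MP}\ge\beta_{\rm G}$ on $(0,1)$ if and only if $h$ is a sum of functions of the individual measurements.*

*Proof.* The ranges of the $\Pi_k$ are orthogonal, so $\lambda_1=1$. Under independence, $\sum_k\mathbb E_0[h\mid z_k]$ is the projection of the centered variable $h$ onto the additive functions. ∎

### B. Gaussian model

*1) Test against independence.* Let $z$ be centered Gaussian with unknown covariance, equal to $I$ under the null and to $I+\Delta/\sqrt L$ under the alternative. Then $h=(z^T\Delta z-\operatorname{tr}\Delta)/2$, which is additive only for diagonal $\Delta$. Any nonzero off-diagonal entry therefore makes the GLR test better at small enough $\alpha$. This includes the parameter region in which [1] finds a larger deflection for the L-MP.

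*2) Shift in mean.* Here the criterion is exact for finite samples.

**Corollary 2.** *In the shift-in-mean model with $C\ne I$ and $\mu\ne0$, the following are equivalent for every $L$:*

- *the L-MP is at least as powerful as the GLR test at every level;*
- *it is strictly more powerful at every level;*
- *$C\mu=\lambda_1\mu$.*

*If $C$ has positive entries and $\mu$ is constant, these conditions hold if and only if all rows of $C$ have the same sum.*

*Proof.* We have $h=\delta^TC^{-1}z$ and $\mathbb E_0[h\mid z_k]=\delta_kz_k$. Thus (2) reads $C\delta=\lambda_1\delta$. The eigenvalues of $C$ are not all equal, since $C\ne I$. The last assertion follows from the Perron–Frobenius theorem. ∎

For example, place any number $N\ge2$ of nodes on a regular polygon, with equal means and exponential correlation. Then the L-MP is strictly better on the whole ROC, at every signal-to-noise ratio.

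## V. Application to spectrum sensing

A random layout cannot be expected to satisfy the eigenvector condition. We now show that in large networks the L-MP still wins, except at extremely small false-alarm probabilities.

### A. Random networks

We use the shift-in-mean model with
$$C_{jk}=K(x_j-x_k),\qquad\mu_k=f(x_k/\ell),$$
under the following assumptions.

**(A1)** The positions $x_1,\dots,x_N$ are independent and uniform on $[0,\ell]^2$, and $N/\ell^2\to\rho\in(0,\infty)$ as $N\to\infty$.

**(A2)** For a probability measure $\nu$ on $(0,\infty)$ with $\int v_r\,\nu(dr)<\infty$,
$$K(x)=\int K_r(x)\,\nu(dr),\qquad K_r(x)=|B_r\cap(x+B_r)|/v_r.$$

**(A3)** The profile $f\in C^\infty(\mathbb R^2)$ is fixed and not identically zero on $[0,1]^2$. Either $f$ is a polynomial, or $\hat K(\omega)\ge c(1+\|\omega\|)^{-p}$ for some $c,p>0$.

Put $\kappa_1=\int K=\int v_r\,\nu(dr)$ and $\kappa_2=\int K^2\le\kappa_1$. Since $\hat K$ is nonnegative, and positive near the origin, $C$ is almost surely positive definite. Error probabilities are conditional on the layout. Convergence in probability refers to the randomness of the layout.

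The functions in (A2) are the integrable scale mixtures of Euclid's hat in the plane [13]. They include Gudmundson's model $K(x)=e^{-\|x\|/d_0}$ [14], which is the one used in [1]. We recall why. With $t=\|x\|$,
$$-\frac{dK_r}{dt}=\frac{\sqrt{(4r^2-t^2)_+}}{v_r}.$$
The function $e^{-t}$ is a positive mixture of the functions $e^{-ut^2}$, and $e^{-ut^2}$ is proportional to $\int_0^\infty\sqrt{(y-t^2)_+}\,e^{-uy}dy$. So $e^{-t}$ is a positive mixture of the functions $-dK_r/dt$. Integrating from $t$ to infinity gives (A2).

For this model $\hat K(\omega)=2\pi d_0^2(1+d_0^2\|\omega\|^2)^{-3/2}$, so every smooth profile is allowed. This covers the logarithmic path-loss profile of [1] when the primary range is proportional to $\ell$.

### B. The gain at every density

By the formulas in [1], the ratio of the deflection coefficients is
$$\eta_N=\frac{D_{\rm MP}}{D_{\rm G}}=\frac{\sqrt N\,\|\mu\|^2}{\|C\|_F\;\mu^TC^{-1}\mu}.\tag{3}$$
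The difficulty is to bound $\mu^TC^{-1}\mu$ from above, because close pairs of nodes make $C$ nearly singular. The next lemma replaces matrix inversion by a coverage problem.

**Lemma 2.** *Assume (A2), fix distinct positions and $\mu\ne0$, and let $U_r=\bigcup_k(x_k+B_r)$. Let $g_r(y)$ be jointly measurable, with average $\mu_k$ over $x_k+B_r$ for every $k$ and $r$. Put $V_r=v_r^{-1}\int_{U_r}g_r^2$. Then*
$$\frac1{\mu^TC^{-1}\mu}\ge\int\frac{\nu(dr)}{V_r}.$$
*In particular, $(\mathbf 1^TC^{-1}\mathbf 1)^{-1}\ge\int v_r|U_r|^{-1}\nu(dr)$.*

*Proof.* Let $w=C^{-1}\mu$ and $W_r=\sum_kw_k1_{x_k+B_r}$, and let $C_r$ have entries $K_r(x_j-x_k)$. Then
$$v_r^{-1}\int W_r^2=w^TC_rw,\qquad v_r^{-1}\int W_rg_r=w^T\mu.$$
Since $W_r$ vanishes outside $U_r$, the Cauchy–Schwarz inequality gives $w^TC_rw\ge(w^T\mu)^2/V_r$. Integrate with respect to $\nu$ and use $w^TCw=w^T\mu=\mu^TC^{-1}\mu$. ∎

Define $\psi(u)=u/(1-e^{-u})$ and
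$$\eta_-=\frac{\int\psi(\rho v_r)\,\nu(dr)}{\sqrt{1+\rho\kappa_2}},\qquad\eta_+=\frac{1+\rho\kappa_1}{\sqrt{1+\rho\kappa_2}}.$$

**Theorem 2.** *Under (A1)–(A3),*
$$\eta_--o_P(1)\le\eta_N\le\eta_++o_P(1).$$
*For every density $\rho>0$, we have $\eta_+\le\frac32\eta_-$ and*
$$\eta_-\ge\frac{\max(1+\rho\kappa_1/2,\ \rho\kappa_1)}{\sqrt{1+\rho\kappa_2}}>1.$$

The proof is in Appendix B. The bounds do not depend on the profile.

For Gudmundson's model, let $n_0=\pi\rho d_0^2$ be the mean number of nodes within one correlation distance of a point. Then $\rho\kappa_1=2n_0$ and $\rho\kappa_2=n_0/2$, so
$$\frac{\max(1+n_0,\,2n_0)}{\sqrt{1+n_0/2}}\le\eta_-\le\eta_+=\frac{1+2n_0}{\sqrt{1+n_0/2}}.$$
Both bounds are asymptotic to $\sqrt{8n_0}$ at high density. The densest urban scenario of [1] has 100 nodes in a square of side 200 m, with $d_0=8.33$ m. At that density the large-network gain lies between $1.36$ and $1.86$.

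Some assumption on the layout is needed. Take $\mu=\mathbf 1$, isolate half of the nodes, and place the rest in tight, well-separated groups of five. In the limit of this geometry, $\|C\|_F^2=3N$ and $\mathbf 1^TC^{-1}\mathbf 1\ge3N/5$. Hence $\eta_N\le5/(3\sqrt3)<1$.

### C. The false-alarm crossover

Fix $0<\alpha<\beta<1$. Regard $L$ as a positive real parameter in $\sqrt L\hat\mu\sim\mathcal N(\sqrt L\mu,C)$. The power of each level-$\alpha$ test then increases continuously from $\alpha$ to one. Let $L_{\rm G}$ and $L_{\rm MP}$ be the values at which it equals $\beta$, and define
$$\mathcal E_N(\alpha,\beta)=L_{\rm G}/L_{\rm MP}.$$
The L-MP is the more efficient test when $\mathcal E_N>1$. This ratio is unchanged when $\mu$ is rescaled, so rounding $L$ to an integer is immaterial for weak signals.

**Theorem 3.** *Assume (A1)–(A3). Fix $\beta\in(0,1)$, let $\alpha_N\to\alpha\in[0,\beta)$, and suppose that*
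$$\frac{2\log N}{\log\log N}\sqrt{\frac{\log(1/\alpha_N)}{N(1+\rho\kappa_2)}}\longrightarrow\tau\in[0,\infty].$$
*Then, in probability,*
$$\frac{\mathcal E_N(\alpha_N,\beta)}{\eta_N}\longrightarrow\begin{cases}1,&0\le\tau\le1,\\ 2\tau/(1+\tau^2),&1<\tau<\infty,\\ 0,&\tau=\infty.\end{cases}$$

The proof is in Appendix C. Up to $\tau=1$, the deflection ratio is the true efficiency. Beyond that point the L-MP threshold is raised by the largest eigenvalue of $C$, whose size is set by the most crowded cluster of nodes.

**Corollary 3.** *In the setting of Theorem 3, put $\tau_\pm=\eta_\pm+\sqrt{\eta_\pm^2-1}$.*

- *If $\tau<\tau_-$, then $\mathbb P(\mathcal E_N>1)\to1$. This includes every fixed level $\alpha\in(0,\beta)$.*
- *If $\tau>\tau_+$, then $\mathbb P(\mathcal E_N<1)\to1$.*

*Proof.* The function $2\tau/(1+\tau^2)$ decreases strictly for $\tau\geq1$ and equals $1/\eta_\pm$ at $\tau_\pm$. Apply Theorems 2 and 3. ∎

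## VI. Concluding remarks

Under our assumptions, the L-MP dominates the GLR test on the whole ROC exactly when the signal satisfies the eigenvalue equation (2). In large uniform networks it wins without that condition, at every density, until $\log(1/\alpha)$ reaches order $N(\log\log N/\log N)^2$. In this range the communication savings established in [1] come with a saving in samples.

We have bounded $\eta_N$ but have not proved that it converges, so the constant in the crossover is located only between $\tau_-$ and $\tau_+$. Section V also assumes a known covariance, and (A2) excludes correlation functions that are smooth at the origin. These extensions remain open here.

## Appendix A. Proof of Lemma 1

Let $G_a$ and $g_a$ be the distribution function and density of the gamma law with shape $a$ and unit scale. Distribution functions and densities are extended by zero to the negative axis. Define
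$$I_a(y)=g_a(G_a^{-1}(y))\quad(0<y<1),\qquad I_a(0)=I_a(1)=0.$$
Then
$$I_a'(y)=\frac{a-1}{G_a^{-1}(y)}-1.\tag{4}$$

Assume first that all $a_i>0$. We prove that $R=\frac12\sum_{i=1}^na_i\xi_i^2$ satisfies
$$f_R(t)\ge I_{n/2}(F_R(t)),\qquad t>0,\tag{5}$$
where $f_R$ and $F_R$ are its density and distribution function. The density is positive and continuous on $(0,\infty)$.

Inequality (5) says that the derivative of $F_R^{-1}\circ G_{n/2}$ lies in $[0,1]$. The lemma then follows with $\phi(y)=2F_R^{-1}(G_{n/2}(y/2))$. Zero weights are handled by taking pointwise limits of the quantile functions.

### A. One and two variables

For $n=1$, (5) follows by scaling. For $n=2$, polar coordinates give $R=SE$, where $E$ is standard exponential and $S\in(0,1]$ is independent of $E$. Hence
$$f_R(t)=\mathbb E[S^{-1}e^{-t/S}]\ge\mathbb E[e^{-t/S}]=1-F_R(t)=I_1(F_R(t)).$$

### B. From $n$ to $n+2$ variables

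For $n=2$, this step is closely related to the planar isoperimetric problem for the exponential measure solved in [15]. We give a direct argument valid for all $n$.

Let $R$ satisfy (5), and put $a=n/2$. By the two-variable case, the two new terms can be written as $T(E)$. Here $E$ is standard exponential and independent of $R$, and $T$ is an increasing bijection of $[0,\infty)$ with $0<T'\le1$.

Let $U=R+T(E)$. Fix $t>0$, and choose $s>0$ with $F_U(t)=G_{a+1}(s)$. We must show that $f_U(t)\ge g_{a+1}(s)$. For $u\ge0$ define
$$y(u)=F_R(t-T(u)),\qquad y_0(u)=G_a(s-u),$$
$$D=y-y_0,\qquad W(u)=\int_0^uD(v)e^{-v}dv.$$
The functions $y$ and $y_0$ are absolutely continuous, nonincreasing and eventually zero. The choice of $s$ gives $W(\infty)=0$.

By (5) and $T'\le1$, almost everywhere,
$$f_R(t-T(u))\ge\max\{I_a(y(u)),-y'(u)\},\qquad g_a(s-u)=I_a(y_0(u))=-y_0'(u).$$
The integrals of the two left-hand sides against $e^{-u}du$ are $f_U(t)$ and $g_{a+1}(s)$. Given $b\ge0$, use the first term of the maximum on $[0,b]$ and the second on $(b,\infty)$. Integration by parts gives
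$$f_U(t)-g_{a+1}(s)\ge\int_0^b[I_a(y)-I_a(y_0)]e^{-u}du+D(b)e^{-b}+W(b).\tag{6}$$
If $D(0)\ge0$, take $b=0$ and we are done. Suppose that $D(0)<0$.

*Case $a\le1$.* The function $D$ has a zero in $(0,s)$. Otherwise $D<0$ on $[0,s)$, so $y(s)\le y_0(s)=0$ and $D=0$ on $[s,\infty)$, which contradicts $W(\infty)=0$.

Let $b$ be the first zero. On $[0,b]$ we have $0<y\le y_0$. The right-hand side of (6) equals
$$\int_0^b\big[(I_a(y)+y)-(I_a(y_0)+y_0)\big]e^{-u}du.$$
It is nonnegative, because $I_a(y)+y$ is nonincreasing on $(0,1)$ by (4).

*Case $a>1$.* The function $W$ is initially negative and eventually zero. Let $b$ be its first positive zero. Then $W\le0$ on $[0,b]$, and $D(b)=e^bW'(b)\ge0$.

For any real $c$, the set $\{u\in[0,b]:y(u)>c\}$ is an initial interval. Call its right endpoint $u_c$, with $u_c=0$ if it is empty. Since $W(u_c)\le0$,
$$\int_0^b(y-c)_+e^{-u}du=\int_0^{u_c}(y-c)e^{-u}du\le\int_0^{u_c}(y_0-c)e^{-u}du\le\int_0^b(y_0-c)_+e^{-u}du.$$
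Also, $y$ and $y_0$ have equal integrals against $e^{-u}du$ on $[0,b]$. Thus $y$ is smaller than $y_0$ in the convex order for this measure.

By (4), $I_a$ is concave, and it is continuous on $[0,1]$. The integral in (6) is therefore nonnegative, and so are the other two terms.

This completes the induction and proves (5) for all $n$. ∎

## Appendix B. Proof of Theorem 2

Write $\|f\|_2^2=\int_{[0,1]^2}f^2$ and $b_N=\log N/\log\log N$.

### A. The random correlation matrix

**Lemma 3.** *Under (A1)–(A3), in probability,*
$$\frac{\|\mu\|^2}N\to\|f\|_2^2,\qquad\frac{\mu^TC\mu}N\to(1+\rho\kappa_1)\|f\|_2^2,\qquad\frac{\|C\|_F^2}N\to1+\rho\kappa_2,\qquad\frac{\lambda_1}{b_N}\to1.$$
*Moreover, $\operatorname{tr}C^3=O_P(N)$.*

*Proof.* The first limit is the law of large numbers. The expectation of $N^{-1}\sum_{j\ne k}\mu_j\mu_kC_{jk}$ is
$$\frac{N-1}{\ell^2}\int_{[0,1]^2}\int_{\mathbb R^2}f(u)f(u+x/\ell)\,1\{u+x/\ell\in[0,1]^2\}\,K(x)\,dx\,du.$$
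It tends to $\rho\kappa_1\|f\|_2^2$ by dominated convergence.

Terms of the sum with disjoint index pairs are independent. Covariances are $O(\ell^{-2})$ for equal pairs, and $O(\ell^{-4})$ for pairs with one common index. The unnormalized sum thus has variance $O(N^2\ell^{-2}+N^3\ell^{-4})=O(N)$. This proves the second limit. The same argument with $f=1$ and $K^2$ in place of $K$ proves the third.

Let $S_k=\sum_{j\ne k}C_{jk}$. Given $x_k$, this is a sum of independent $[0,1]$-valued variables, with total mean at most a constant $c_0$. Chernoff's bound gives
$$\mathbb P(S_k\ge t)\le(ec_0/t)^t,\qquad t>c_0.$$
Since $0\le C_{jk}\le1$, we get $\operatorname{tr}C^3\le\sum_k(1+S_k)^2=O_P(N)$. A union bound gives $\lambda_1\le1+\max_kS_k\le(1+o_P(1))b_N$.

For the lower bound, fix $\varepsilon>0$. As $K$ is continuous and $K(0)=1$, we can divide the square into equal cells, in number asymptotically proportional to $N$, so that $K(x-x')\ge1-\varepsilon$ within each cell. When $N$ points fall independently and uniformly into that many cells, the maximum occupancy is $(1+o_P(1))b_N$ [16]. The Rayleigh quotient of the indicator vector of the fullest cell gives $\lambda_1\ge(1-\varepsilon)(1+o_P(1))b_N$. ∎

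### B. The GLR noncentrality

Let $\Psi=\int\psi(\rho v_r)\,\nu(dr)$, which is finite because $\psi(u)\le1+u$. We claim that
$$\mu^TC^{-1}\mu/N\le\|f\|_2^2/\Psi+o_P(1).\tag{7}$$

*Polynomial profiles.* Let $\mathcal A_\varepsilon$ be the operator of averaging over discs of radius $\varepsilon$, acting on polynomials of degree at most $\deg f$. It is invertible, since $\mathcal A_\varepsilon-I$ lowers the degree, and it tends to $I$ as $\varepsilon\to0$. Hence
$$g_r(y)=(\mathcal A_{r/\ell}^{-1}f)(y/\ell)$$
satisfies the hypothesis of Lemma 2.

Fix $r$. Then $\mathcal A_{r/\ell}^{-1}f\to f$ uniformly on compact sets. A point of $[r,\ell-r]^2$ belongs to $U_r$ with probability
$$1-(1-v_r/\ell^2)^N\to1-e^{-\rho v_r}.$$
The rest of $[-r,\ell+r]^2$ has area $O(\ell)$. Consequently,
$$\frac{\mathbb EV_r}N\to\|f\|_2^2\,\frac{1-e^{-\rho v_r}}{\rho v_r}=\frac{\|f\|_2^2}{\psi(\rho v_r)}.$$
Moving one node changes $V_r$ by $O(1)$. The Efron–Stein inequality gives $\operatorname{Var}V_r=O(N)$, so $V_r/N$ converges in probability to the same limit.

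By dominated convergence, first over the layout and then over $r$,
$$\int\min\Big\{\frac N{V_r},\frac{\psi(\rho v_r)}{\|f\|_2^2}\Big\}\,\nu(dr)\to\frac\Psi{\|f\|_2^2}$$
in mean. Lemma 2 now gives (7).

*Smooth profiles.* For a function $g$, let $\mu^g_k=g(x_k/\ell)$ and define the seminorm
$$\|g\|_*=\big((\mu^g)^TC^{-1}\mu^g\big)^{1/2}.$$
Let $g$ be smooth and compactly supported. Put $w=C^{-1}\mu^g$ and $\tilde w(\omega)=\sum_kw_ke^{i\omega\cdot x_k}$. Fourier inversion gives
$$\|g\|_*^2=\frac1{4\pi^2}\int\ell^2\hat g(\ell\omega)\,\tilde w(\omega)\,d\omega=\frac1{4\pi^2}\int\hat K(\omega)\,|\tilde w(\omega)|^2d\omega.$$
By the Cauchy–Schwarz inequality and (A3), for $\ell\ge1$,
$$\|g\|_*^2\le\frac1{4\pi^2}\int\frac{\ell^4|\hat g(\ell\omega)|^2}{\hat K(\omega)}d\omega\le\frac{\ell^2}{4\pi^2c}\int|\hat g(\omega)|^2(1+\|\omega\|)^pd\omega.\tag{8}$$

Fix a smooth, compactly supported cutoff $\chi$ equal to one on $[0,1]^2$. On its support, $f$ and any finite number of its derivatives can be approximated uniformly by a polynomial $q$ and its derivatives. Apply (8) to $g=\chi(f-q)$. For every $\varepsilon>0$, we obtain a nonzero polynomial $q$ with
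$$\|f-q\|_2\le\varepsilon,\qquad\|f-q\|_*\le\varepsilon\sqrt N$$
for all layouts and all large $N$. Use $\|f\|_*\le\|q\|_*+\varepsilon\sqrt N$, apply (7) to $q$, and let $\varepsilon\to0$. This proves (7) for $f$.

### C. Conclusion

Equation (3), Lemma 3 and (7) give $\eta_N\ge\eta_--o_P(1)$. The inequality $\mu^TC^{-1}\mu\ge\|\mu\|^4/\mu^TC\mu$ and Lemma 3 give $\eta_N\le\eta_++o_P(1)$.

Next,
$$\psi(u)=\frac u2+\frac u2\coth\frac u2\ge\max\Big(1+\frac u2,\,u\Big)\ge\frac23(1+u).$$
Integrating at $u=\rho v_r$ gives the stated lower bound on $\eta_-$ and $\eta_+\le\frac32\eta_-$. Finally, $(1+\rho\kappa_1/2)^2>1+\rho\kappa_1\ge1+\rho\kappa_2$. ∎

## Appendix C. Proof of Theorem 3

### A. Quantiles of quadratic forms

Consider weights $a_1\ge\dots\ge a_N>0$, which may depend on $N$. Put
$$\sigma^2=\sum_ia_i^2,\qquad Q=\sum_ia_i(\xi_i^2-1),\qquad\gamma=\log(1/\alpha_N),$$
and define $y$ by $\mathbb P(Q>y)=\alpha_N$.

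The next lemma reflects a rate function that is first quadratic and then linear. Linear pieces caused by extreme eigenvalues are familiar in the large deviations of Gaussian quadratic forms [17].

**Lemma 4.** *Suppose that $\gamma\to\infty$, that $2a_1\sqrt\gamma/\sigma\to\tau<\infty$, and that $\sqrt\gamma\sum_ia_i^3/\sigma^3\to0$. Then*
$$\frac y{2\sigma\sqrt\gamma}\to J(\tau)=\begin{cases}1,&\tau\le1,\\(\tau+\tau^{-1})/2,&\tau>1.\end{cases}$$

*Proof.* Let $Z=Q/(2\sigma\sqrt\gamma)$, and let $Z'$ be $Z$ without its first summand. Put $s_*=1/\max(1,\tau)$ and $J=J(\tau)$. Uniformly for $2u\ge0$ bounded above by a constant less than one,
$$\log\mathbb Ee^{u(\xi_1^2-1)}=u^2+O(u^3).$$
Thus, for each fixed $s\in(0,s_*)$,
$$\gamma^{-1}\log\mathbb Ee^{2s\gamma Z}\to s^2.\tag{9}$$
The same holds for $Z'$, since $a_1/\sigma\to0$.

*Upper bound.* We have $2s_*J-s_*^2=1$. For $z>J$, choose $s<s_*$ with $2sz-s^2>1$. Chernoff's bound and (9) give $\mathbb P(Z>z)<e^{-\gamma}$ for large $N$.

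*Lower bound.* Choose $s\in(0,s_*)$ and $\varepsilon>0$ with $s^2+2s\varepsilon<s_*^2$. Tilt the law by $e^{2s\gamma Z'}$. Applying (9) at values on either side of $s$ shows, by Chernoff's bound, that $Z'\to s$ in probability under the tilted law. Undoing the tilt,
$$\mathbb P(|Z'-s|<\varepsilon)\ge\exp\{-\gamma(s^2+2s\varepsilon+o(1))\}.$$

Let $b=1-s_*^2$. The independent event $\{\xi_1^2-1>2b\gamma\}$ has probability $e^{-\gamma(b+o(1))}$. On it, the first summand of $Z$ is at least $b\tau/2+o(1)$. Since $s^2+2s\varepsilon+b<1$, we obtain for large $N$
$$\mathbb P(Z>s+b\tau/2-2\varepsilon)>e^{-\gamma}.$$
Let $s\uparrow s_*$ and $\varepsilon\downarrow0$, and note that $s_*+b\tau/2=J$. ∎

### B. Required sample sizes

Take $a_i=\lambda_i$ for the L-MP and $a_i=1$ for the GLR test. Then $\sigma_{\rm MP}=\|C\|_F$ and $\sigma_{\rm G}=\sqrt N$. Under the alternative, $2\log T-N$ has the distribution of
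$$Q+m+\zeta.$$
Here $m=L\|\mu\|^2$ for the L-MP and $m=L\mu^TC^{-1}\mu$ for the GLR test. The cross term $\zeta$ is centered, with variance at most $4a_1m$.

Let $m^*$ be the value of $m$ at which the power is $\beta$. By (3),
$$\frac{\mathcal E_N}{\eta_N}=\frac{m^*_{\rm G}/\sigma_{\rm G}}{m^*_{\rm MP}/\sigma_{\rm MP}}.\tag{10}$$

Every subsequence has a further subsequence along which the limits in probability used below hold almost surely. We may therefore treat the layouts as deterministic. By Lemma 3, $a_1/\sigma\to0$ for both tests. Lyapunov's theorem then gives $Q/(\sqrt2\sigma)\Rightarrow\mathcal N(0,1)$.

*Case $\alpha>0$.* Here $\tau=0$. For $m=O(\sigma)$, the term $\zeta/\sigma$ vanishes in probability. For both tests, therefore,
$$m^*/\sigma\to\sqrt2\,\big(\Phi^{-1}(\beta)-\Phi^{-1}(\alpha)\big)>0,$$
and (10) tends to one.

In the remaining cases $\alpha_N\to0$, so $y/\sigma\to\infty$. For $m=(1\pm\varepsilon)y$, the variance of $Q+\zeta$ is $o(y^2)$. By Chebyshev's inequality the power tends to one for the plus sign and to zero for the minus sign. Hence $m^*/y\to1$ for both tests.

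*Case $\alpha=0$ and $\tau<\infty$.* Now $\gamma=O(N/b_N^2)=o(N)$. By Lemma 3, the L-MP weights satisfy the hypotheses of Lemma 4 with the given $\tau$; the third-moment ratio is $O_P(\sqrt{\gamma/N})$. The GLR weights satisfy them with $0$ in place of $\tau$. Thus (10) tends to $1/J(\tau)$.

*Case $\tau=\infty$.* For the L-MP,
$$\mathbb P(\xi_1^2-1>3\gamma/2)=e^{-(3/4+o(1))\gamma}.$$
Independently, the sum of the other terms of $Q$ exceeds $-2\sigma_{\rm MP}$ with probability at least $1/2$. So, for large $N$,
$$y_{\rm MP}\ge\tfrac32\lambda_1\gamma-2\sigma_{\rm MP}\ge\lambda_1\gamma.$$
The inequality $\mathbb P(\chi_N^2-N\ge2\sqrt{N\gamma}+2\gamma)\le e^{-\gamma}$ [18, Lemma 1] gives $y_{\rm G}\le2\sqrt{N\gamma}+2\gamma$. Therefore
$$\frac{y_{\rm G}}{y_{\rm MP}}\le\frac{2\sqrt N}{\lambda_1\sqrt\gamma}+\frac2{\lambda_1}\to0.$$
Since $\sigma_{\rm MP}/\sigma_{\rm G}$ is bounded, (10) tends to zero. ∎

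## References

[1] J. A. Maya and L. Rey Vega, "On fully-distributed composite tests with general parametric data distributions in sensor networks," arXiv:2003.02490.

[2] A. Birnbaum, "Characterizations of complete classes of tests of some multiparametric hypotheses, with applications to likelihood ratio tests," *Ann. Math. Statist.*, vol. 26, 1955.

[3] Z. Bai and H. Saranadasa, "Effect of high dimension: by an example of a two sample problem," *Statist. Sinica*, vol. 6, 1996.

[4] P. Wang, "When does covariance adjustment cost power in high-dimensional two-sample mean tests?" arXiv:2612.45183.

[5] Z. Liu and X. Lin, "A geometric perspective on the power of principal component association tests in multiple phenotype studies," *J. Amer. Statist. Assoc.*, vol. 114, 2019.

[6] P. Wang, "Finite-sample calibration and power benchmarks in two-sample random-integration tests," arXiv:2611.00865.

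[7] M. Shaked and J. G. Shanthikumar, *Stochastic Orders*, Sec. 3.B. Springer, 2007.

[8] B.-E. Khaledi and S. C. Kochar, "Ordering convolutions of gamma random variables," *Sankhyā*, vol. 66, 2004.

[9] Y. Yu, "Stochastic ordering of exponential family distributions and their mixtures," *J. Appl. Probab.*, vol. 46, 2009; arXiv:0909.4570.

[10] R. Vallejos and F. Osorio, "Effective sample size of spatial process models," *Spatial Statistics*, vol. 9, 2014.

[11] T. Leinster, "The magnitude of metric spaces," *Doc. Math.*, vol. 18, 2013.

[12] A. W. van der Vaart, *Asymptotic Statistics*. Cambridge Univ. Press, 1998.

[13] T. Gneiting, "Radial positive definite functions generated by Euclid's hat," *J. Multivariate Anal.*, vol. 69, 1999.

[14] M. Gudmundson, "Correlation model for shadow fading in mobile radio systems," *Electron. Lett.*, vol. 27, 1991.

[15] M. Strzelecka, "Isoperimetric problem for exponential measure on the plane with $\ell_1$-metric," arXiv:1606.03342.

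[16] M. Raab and A. Steger, "'Balls into bins': a simple and tight analysis," in *Proc. RANDOM*, LNCS 1518, 1998.

[17] B. Bercu, F. Gamboa and A. Rouault, "Large deviations for quadratic forms of stationary Gaussian processes," *Stochastic Process. Appl.*, vol. 71, 1997.

[18] B. Laurent and P. Massart, "Adaptive estimation of a quadratic functional by model selection," *Ann. Statist.*, vol. 28, 2000.
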